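# Minimum Expected Distortion in Gaussian Source-Channel Coding with Transmit Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex Gaussian source is to be sent over a quasi-static Rayleigh channel with $L$ iid fading paths, at one channel use per source symbol and with unrestricted block length. Only the receiver knows the channel. Layered broadcast coding with isotropic inputs performs the same whether the paths come from transmit or from receive antennas. The optimum over all codes does not. At equal average received SNR $P$, transmit diversity matches receive diversity if and only if $L\le 2$. For fixed $P$ and $L\to\infty$, the minimum expected distortion with $L$ transmit antennas is
$$\frac1{1+P}\left[1+\left(\frac{P^2}{(1+P)(1+2P)}+o(1)\right)\sqrt{\frac{\ln L}{L}}\,\right],$$
whereas the fading penalty with receive antennas is of order $1/L$. The leading term is attained by a hybrid code built on a rate-1/2 orthogonal design. In the same limit, the penalty of isotropic layered coding is larger by the factor $2+1/P$.

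## I. Introduction

We consider a delay-limited Gaussian source sent over a slowly fading channel with diversity order $L$, without channel state information at the transmitter (CSIT). In [1], the diversity is modeled by an Erlang distributed power gain, which may come from either a transmit array or a receive array. The two are equivalent for the layered scheme studied there. We ask whether they remain equivalent when every code is allowed, and we answer the question for bandwidth ratio $b=1$.

The optimal power distribution for layered broadcast coding is derived in [1]–[3]. In [4], that scheme is shown to attain the optimal distortion exponent, which is the same for the two arrays. Hybrid digital-analog codes and converse bounds for scalar channels with bandwidth mismatch are given in [5]–[7], and two-user vector channels are treated in [8]. On a scalar channel with $b=1$, uncoded transmission is optimal at every SNR [9]. Scalar converses therefore cannot improve on the bound obtained by revealing the power gain to the transmitter. We know of no earlier lower bound that does so for a transmit array at $b=1$.

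The Alamouti code [10] turns two transmit antennas into a scalar channel. For more antennas, complex orthogonal designs of rate 1/2 always exist [11], but none has rate one [12]. For even $L$, the maximal rate of designs without linear processing is shown in [13] to be $1/2+1/L$. The loss incurred by scalar coding over linear space-time modulation is studied in [14]. These results concern linear modulation and do not constrain a general encoder.

This work shows that any code approaching the Shannon bound in all channel directions contains an approximate orthogonal design in the receiver's posterior distribution. The rate of that design determines the fading penalty. The converse uses a noisy copy of the source as an auxiliary observation, an idea due to Ozarow [15] and applied in [6], [7]. It also uses the derivative formulas of [16], [17] and a two-parameter form of Costa's concavity of entropy power [18]. The coding scheme conveys its digital message through the choice of a signal subspace, in the spirit of spatial modulation [19].

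Section II gives the system model and Section III the coding scheme. Section IV bounds the minimum mean squared error (MMSE) of the channel input for optimal codes. Section V derives the expected distortion under Rayleigh fading, and Section VI concludes.

## II. System Model

The source $s\in\mathbb C^K$ has iid $\mathcal{CN}(0,1)$ entries and is sent in $K$ channel uses. The encoder maps $s$ to $x\in\mathbb C^{L\times K}$, with $\mathrm E\operatorname{tr}xx^\dagger\le KP$. It may depend on randomness $\Theta$ that is independent of $s$ and known to the receiver. The receiver knows $h\sim\mathcal{CN}(0,I_L)$ and observes $y=h^\dagger x+z$, where $z$ has iid $\mathcal{CN}(0,1)$ entries.

The power gain $\gamma=|h|^2/L$ has the Erlang density
$$f_L(\gamma)=\frac{L^L\gamma^{L-1}e^{-L\gamma}}{(L-1)!}.$$
The direction $\omega=h/|h|$ is uniform and independent of $\gamma$. With $X=\sqrt{L/P}\,x$ and $X(v)=v^\dagger X$, the channel is
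$$y=\sqrt a\,X(\omega)+z,\qquad a=\gamma P. \tag{1}$$
Let $D_{\rm tx}$ be the infimum of $\mathrm E|s-\hat s|^2/K$ over all $K$ and all codes, where the expectation includes the fading.

With one transmit antenna and $L$ receive antennas, each of mean power gain $1/L$, maximal-ratio combining gives a scalar channel of SNR $\gamma P$. Uncoded transmission is then optimal, and the minimum expected distortion is
$$D_{\rm rx}=\mathrm E\,\frac1{1+\gamma P}=\frac1{1+P}\left[1+\frac{P^2+o(1)}{(1+P)^2L}\right]. \tag{2}$$
This is also the CSIT bound of [1]. We write $D_{\rm lay}$ for the minimum expected distortion of the layered scheme of [1] under $f_L$. All expansions are for fixed $P>0$ and $L\to\infty$.

Two reductions are used in the lower bounds. First, $X$ may be assumed bounded, because replacing codewords of very large norm by zero costs arbitrarily little distortion. Second, we may multiply $X$ on the left by a Haar unitary matrix included in $\Theta$, which leaves the expected distortion unchanged. Afterwards $\mathrm E|X(\omega)|^2\le K$ for every unit $\omega$, and the MMSE of the source is a function $D(a)$ that does not depend on $\omega$. The Shannon bound gives $D(a)\ge1/(1+a)$, so $D_{\rm tx}\ge D_{\rm rx}$.

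## III. Orthogonal Designs with Subspace Selection

By [11], for every $L$ there are arbitrarily large $K$ and real-linear maps $\mathcal C:\mathbb C^{K/2}\to\mathbb C^{L\times K}$ with $\mathcal C(u)\mathcal C(u)^\dagger=|u|^2I_L$. Thus $u\mapsto\omega^\dagger\mathcal C(u)$ is an isometry onto a subspace $\mathcal W_\omega$ of real dimension $K$.

Consider a uniform unit vector in $\mathbb C^K$. The fraction of its energy in a fixed real subspace of dimension $K$ has the $\mathrm{Beta}(K/2,K/2)$ distribution. For $0<\beta<1/2$, this fraction is at most $\beta$ with probability $(4\beta(1-\beta))^{K/2}e^{o(K)}$. Fix a design SNR $a_0>0$ and set
$$\beta_0=\frac1{2(1+a_0)},\qquad M=\left\lceil(4\beta_0(1-\beta_0))^{-K/2}\right\rceil .$$
The exponent is strictly monotone in $\beta$. Hence the minimum of $M$, or of $M-1$, independent such fractions tends to $\beta_0$ in probability as $K\to\infty$.

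Draw independent Haar unitary $K\times K$ matrices $V_i,W_i$ for $i=1,\dots,M$. The encoder splits each $V_is$ into halves $(u_i,v_i)$ and selects the index $i$ with the smallest $|v_i|$. In probability, $|v_i|^2/K\to\beta_0$ and $|u_i|^2/K\to1-\beta_0$. The encoder discards $v_i$ and sends
$$X=\sqrt K\;\mathcal C(u_i/|u_i|)\,W_i ,$$
which meets the power constraint with equality. No separate power is spent on the index.

The receiver selects the index $k$ for which $yW_k^\dagger$ has the smallest fraction of its energy outside $\mathcal W_\omega$. For $k=i$, this fraction tends to $1/(2(1+a))$. The other $W_k$ are independent of $y$, so the smallest of their fractions tends to $\beta_0$. The index is therefore decoded with probability tending to one whenever $a>a_0$.

Projecting onto $\mathcal W_\omega$ then yields $\sqrt{aK}\,u_i/|u_i|$ in $\mathcal{CN}(0,I_{K/2})$ noise. Scaling this by $2\sqrt{a(1-\beta_0)}/(1+2a)$ estimates $u_i$, and $v_i$ is estimated by zero. The distortion converges in probability to
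$$\beta_0+\frac{1-\beta_0}{1+2a}.$$

Finally, project the reconstruction onto the ball of radius $\sqrt K$. This does not affect the limit, and it makes the distortion uniformly integrable, with mean at most 4 for every $h$. Averaging over the fading gives
$$D_{\rm tx}\le\frac1{2(1+a_0)}\left[1+\mathrm E\,\frac{1+2a_0}{1+2\gamma P}\right]+4\Pr\{\gamma P\le a_0\}. \tag{3}$$
Some realization of the matrices does at least as well as the average, so common randomness is not needed.

## IV. Input MMSE of Optimal Codes

The slope of the mutual information in the SNR equals the MMSE of the channel input [16]. It limits how much a code can gain when the channel is better than its design point. For uncoded transmission the slope is $1/(1+a)$. This section shows that it must be smaller with three or more transmit antennas.

We use real coordinates, scaled by $\sqrt2$. With $n=2K$, the source $S$ and the noise are standard Gaussian in $\mathbb R^n$. For a random matrix or vector $A$, write
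$$\langle A\rangle=\tfrac1n\mathrm E\operatorname{tr}A,\qquad\|A\|^2=\langle A^TA\rangle .$$
For matrices, $|A|=(A^TA)^{1/2}$, and $|A|_{\rm op}$ is the operator norm.

**Proposition.** *Fix $L$ and $a>0$, and let $R=1/2+1/L$. Consider a sequence of bounded codes, indexed by $j$ and of any block lengths. Suppose that for every unit $\omega$ we have $\|X(\omega)\|\le1$, and that the distortion over (1) tends to $1/(1+a)$. Then the per-symbol MMSE $\mu_j$ of $X(e_1)$, given $\Theta$ and the output of (1) with $\omega=e_1$, satisfies*
$$\limsup_j\mu_j\le\frac R{R+a}. \tag{4}$$

The proof occupies the rest of the section. We usually suppress $j$. Let $U_t=\sqrt t\,S+Z'$ be an auxiliary observation with independent standard noise. Fix $t_0>0$ and put
$$\sigma=\frac1{1+a+t_0}.$$
Every observation is understood to include any independent noise needed to degrade it. This changes no posterior distribution.

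### A. Affine structure in one direction

Fix a direction and, in this subsection, write $X$ for $X(\omega)$. Let $Y_\alpha=\sqrt\alpha X+Z$, and define
$$F(t,\alpha)=\tfrac2nI(S;U_t,Y_\alpha\mid\Theta),\qquad\Phi=e^F .$$
Let $\Sigma$ be the posterior covariance of $(S,X)$ given $(\Theta,U_t,Y_\alpha)$. By [16] and [17, Thm. 2], the derivatives of $F$ in the direction $(\lambda_1,\lambda_2)$ are
$$F'=\langle\Omega\Sigma\rangle,\qquad F''=-\langle(\Omega\Sigma)^2\rangle,\qquad\Omega=\operatorname{diag}(\lambda_1I_n,\lambda_2I_n).$$
With $p=\langle\Sigma_{SS}\rangle$ and $q=\langle\Sigma_{XX}\rangle$, it follows that $\Phi_t=\Phi p$, $\Phi_\alpha=\Phi q$, and
$$\begin{aligned}\Phi_{tt}&=-\Phi\|\Sigma_{SS}-pI\|^2,\\ \Phi_{\alpha\alpha}&=-\Phi\|\Sigma_{XX}-qI\|^2,\\ \Phi_{t\alpha}&=\Phi\,(pq-\|\Sigma_{XS}\|^2).\end{aligned} \tag{5}$$

If $\lambda_1\lambda_2\le0$, the matrix $A=\Sigma^{1/2}\Omega\Sigma^{1/2}$ has at most $n$ positive and at most $n$ negative eigenvalues. Then $(\operatorname{tr}A)^2\le n\operatorname{tr}A^2$, and so $(F')^2\le-F''$. Hence *$\Phi$ is concave along every line with $\lambda_1\lambda_2\le0$.*

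Let $D$ be the distortion at SNR $a$. Combining the receiver's estimate linearly with $U_t$ gives $p(t,a)\le1/(t+1/D)$. The rate-distortion bound and the tangent to $\Phi$ at $t=0$ then yield
$$t+1/D\le\Phi(t,a)\le(1+a)(1+tD). \tag{6}$$
Thus $\Phi(t,a)\to1+a+t$.

Since $0\le p,q\le1$, we may pass to a subsequence along which $\Phi$ converges locally uniformly and $q(0,a)$ converges to some $\mu$. For $0\le d\le a$, let
$$u(t,d)=\lim\Phi(t,a-d)-(1+a+t).$$
Then $u(t,0)=0$ and $u(t,a)=-a$. Concavity in $d$, and the tangent inequality along the line from $(0,a)$ to $(t,a-d)$, give
$$-d\le u(t,d)\le-(1+a)\mu d .$$

The function $u$ is concave and bounded below in $t\in[0,\infty)$, so it is nondecreasing in $t$. Therefore $g(t)=\lim_{d\downarrow0}-u(t,d)/d$ is nonincreasing. On the other hand, concavity along rays gives $u(\lambda t,\lambda d)\ge\lambda u(t,d)$ for $0<\lambda<1$, so $g$ is nondecreasing. Hence $g$ is constant on $t>0$, and
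$$(1+a)\mu\le g\le1 .$$

Let $\xi>0$ be small. For $t\ge t_0/4$ we have $u(t_0/4,d)\le u(t,d)\le-gd$. So there is $\Delta\in(0,\xi)$ such that, for all large $j$,
$$|\Phi(t,a-d)-(1+a+t)+gd|\le\xi\Delta\quad\text{on }[t_0/4,2t_0]\times[0,3\Delta].$$
By concavity in each variable, on the rectangle $t\in[t_0/2,t_0]$, $d\in[\Delta,2\Delta]$ we have
$$\Phi_t=1+O(\xi\Delta),\qquad\Phi_\alpha=g+O(\xi). \tag{7}$$
The implied constants depend only on $a$ and $t_0$. In particular, $p$ is bounded away from zero there.

Put $V=\|\Sigma_{SS}-pI\|^2$. Integrating (5) and using (7), the averages of $V$, $\|\Sigma_{XX}\|^2$ and $\Phi_{t\alpha}$ over the rectangle are $O(\xi\Delta)$, $O(\xi/\Delta)$ and $O(\xi)$, respectively.

The posterior of $S$ has a density, so we may set $H=\Sigma_{XS}\Sigma_{SS}^{-1/2}$. Then $HH^T\preceq\Sigma_{XX}$, and $\rho=q-\|H\|^2$ is the error of the posterior linear regression of $X$ on $S$. By the Cauchy–Schwarz inequality,
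$$\|\Sigma_{XS}\|^2=\langle H\Sigma_{SS}H^T\rangle\le p\|H\|^2+\sqrt V\,\|\Sigma_{XX}\|.$$
With (5), this gives $p\rho\le\Phi_{t\alpha}/\Phi+\sqrt V\|\Sigma_{XX}\|$, so the average of $\rho$ is $O(\xi)$. Consequently, some point of the rectangle satisfies
$$\rho+V/\Delta+\Delta\|\Sigma_{XX}\|^2=O(\xi).$$

At that point, form $H_0$ from $H$ by setting the singular values above $\Delta^{-1/2}$ to zero, and let $G=H_0/\sqrt p$. Then
$$\|H-H_0\|^2\le\Delta\|\Sigma_{XX}\|^2=O(\xi),\qquad\|H_0-G\Sigma_{SS}^{1/2}\|^2\le\frac V{\Delta p^2}=O(\xi).$$
So regression with the matrix $G$ also has error $O(\xi)$. Moreover, $\|G\|^2=q/p+O(\xi)=g+O(\xi)$ by (7).

The observation at the chosen point is a degraded version of $(\Theta,U_{t_0},Y_a)$. We conclude that for each $\eta>0$ there is $\Lambda<\infty$ such that, for all large $j$,
$$X=GS+c+r,\qquad\|r\|^2\le\eta,\qquad|G|_{\rm op}\le\Lambda,\qquad\|G\|^2\ge(1+a)\mu-\eta, \tag{8}$$
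where $G$ and $c$ are known from $(\Theta,U_{t_0},Y_a)$.

Call a signal *affine* under an observation if it equals $GS+c+r$, with $G$ and $c$ known from the observation and $\|r\|\to0$. This property is preserved by linear combinations and by enlarging the observation. Every subsequence has a further subsequence on which (8) holds. Hence, for every $\omega$, the signal $X(\omega)$ is affine under its own observation $(\Theta,U_{t_0},Y_a)$ along the whole sequence.

From now on we keep a subsequence on which (8) holds for $\omega=e_1$, with $\mu=\limsup\mu_j$.

### B. Orthogonality across directions

For a Hermitian $L\times L$ matrix $\Gamma\succeq0$, let $\mathcal O_\Gamma=(\Theta,U_{t_0},\Gamma^{1/2}X+Z)$ and $F(\Gamma)=\frac2nI(S;\mathcal O_\Gamma)$. Two such observations with independent channel noises are together equivalent to $\mathcal O_{\Gamma+\Gamma'}$. The power constraint gives
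$$0\le F(\Gamma+\Gamma')-F(\Gamma)\le\operatorname{tr}\Gamma'. \tag{9}$$

Put $\Gamma_\omega=a\omega\omega^\dagger$. For $\epsilon>0$ we have $\Gamma_\omega+\epsilon I\succeq\Gamma_{\omega'}$ for all $\omega'$ near $\omega$, and these directions span $\mathbb C^L$. So the entire array $X$ is affine under $\mathcal O_{\Gamma_\omega+\epsilon I}$. This remains true if $\epsilon=\epsilon_j\to0$ slowly enough. Denote the resulting observation by $\mathcal O^\omega$, with independent channel noises for different $\omega$.

Under either $\mathcal O^\omega$ or $\mathcal O_{\Gamma_\omega}$, equations (6) and (9) give $F\to\ln(1/\sigma)$. Also $\limsup\langle\Sigma_{SS}\rangle\le\sigma$. Writing $\hat S$ for the posterior mean, we obtain
$$\tfrac2n\,\mathrm E\,\mathrm{KL}\big(\text{posterior of }S\,\big\|\,\mathcal N(\hat S,\sigma I)\big)=F+\ln\sigma+\frac{\langle\Sigma_{SS}\rangle}\sigma-1\to0. \tag{10}$$
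The left side is at least $\langle\varphi(\Sigma_{SS}/\sigma)\rangle$, where $\varphi(x)=x-1-\ln x$. Hence
$$\langle|\Sigma_{SS}-\sigma I|\rangle\to0. \tag{11}$$

We need to compare matrices up to a few exceptional singular values. Let $\nu_A(x)$ be the expected number of singular values of $A$ above $x$, divided by $n$.

- Write $A\approx A'$ if $\nu_{A-A'}(x)\to0$ for every $x>0$.
- Call $A$ *tight* if $\limsup_j\nu_A(x)\to0$ as $x\to\infty$. This holds whenever $\|A\|$ is bounded.

Both $\nu_{A+A'}(x+x')$ and $\nu_{AA'}(xx')$ are at most $\nu_A(x)+\nu_{A'}(x')$. So $\approx$ is preserved by sums and by multiplication with tight matrices. If $A\approx0$ and $\|A\|$ is bounded, then $\langle|A|\rangle\to0$.

*The regression matrix does not depend on the observer.* Suppose a signal is affine under two of the observations satisfying (10). Let $G,G'$ be its two posterior regression matrices. Let $H=G\Sigma_{SS}^{1/2}$, and define $H'$ likewise. Their norms $\|H\|,\|H'\|$ are bounded by the power constraint.

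Let $\Sigma_*$ be the posterior covariance of $S$ given both observations. Subtracting the two affine representations gives $\|(G-G')\Sigma_*^{1/2}\|\to0$. By the maximum entropy bound, $\langle\varphi(\Sigma_*)\rangle$ is at most the value of $F$ for the joint observation, which is bounded. So $\Sigma_*^{-1/2}$ is tight and $G\approx G'$. With (11),
$$H\approx\sqrt\sigma\,G\approx\sqrt\sigma\,G'\approx H'. \tag{12}$$

Let $H^\omega(v)$ be the matrix $H$ for the signal $X(v)$ under $\mathcal O^\omega$. We claim that for fixed $v_1,v_2\in\mathbb C^L$,
$$F\Big(\Gamma_\omega+\sum_kv_kv_k^\dagger\Big)=\ln\frac1\sigma+\Big\langle\ln\Big(I+\sum_kH^\omega(v_k)^TH^\omega(v_k)\Big)\Big\rangle+o(1). \tag{13}$$

By (9) and the chain rule, it suffices to compute the information carried by $(X(v_1),X(v_2))$ in unit noise, given $\mathcal O^\omega$. The regression residual $r$ may be dropped. To see this, note that the noisy signal is the sum of its affine part in noise of variance $\lambda$ and of $r$ in noise of variance $1-\lambda$. Its normalized information therefore exceeds that of the affine part by at most
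$$O(1/\lambda-1)+\|r\|^2/(1-\lambda).$$
The same bound holds with the roles exchanged. Let $j\to\infty$ and then $\lambda\to1$.

For the affine part, the information equals the log-determinant in (13) minus the normalized divergence of the output from the Gaussian law with the same mean and covariance. That divergence vanishes by data processing and (10). This proves (13).

Now write $H(v)=H^{e_1}(v)$. The gradient of $A\mapsto\ln\det(I+A^TA)$ has operator norm at most one. So by (12), we may replace $H^\omega$ by $H$ in (13).

Let $Q_\omega=aH(\omega)^TH(\omega)$. Evaluate $F(2\Gamma_\omega+\Gamma_{\omega'})$ by (13) twice, starting first from $\omega$ and then from $\omega'$. This gives
$$\langle\ln(I+Q_\omega+Q_{\omega'})\rangle=\langle\ln(I+2Q_\omega)\rangle+o(1).$$
The same relation holds with $\omega$ and $\omega'$ exchanged. Put $A=I+2Q_\omega$ and $C=A^{-1/2}(I+2Q_{\omega'})A^{-1/2}$. Averaging the two relations yields
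$$\Big\langle\ln\frac{I+C}{2C^{1/2}}\Big\rangle\to0 .$$
The function $\ln\frac{1+x}{2\sqrt x}$ is nonnegative, and is bounded away from zero outside any neighborhood of $x=1$. So $C\approx I$. Since $A$ is tight,
$$H(\omega)^TH(\omega)\approx H(\omega')^TH(\omega')\quad\text{for all unit }\omega,\omega'. \tag{14}$$
Up to a common weighting of the source coordinates, (14) is the defining relation of an orthogonal design.

### C. Rate of the design

Fix $\tau>0$. With $H_1=H(e_1)$, set
$$N(v)=H(v)(\tau I+H_1^TH_1)^{-1/2},\qquad\Pi=N(e_1)^TN(e_1)\preceq I .$$
By (14), $N(\omega)^TN(\omega)\approx\Pi$ for every unit $\omega$.

Each $N(e_l)$ therefore has $o(n)$ singular values above 2, in expectation. Set these to zero to obtain $N_l$. Redefine $N(v)=\sum_l\bar v_lN_l$, where complex scalars act on the output space $\mathbb R^n=\mathbb C^K$. This changes $N(v)$ by a matrix $\approx0$ and makes its operator norm bounded. Hence $\|N(\omega)^TN(\omega)-\Pi\|\to0$ for each $\omega$. By dominated convergence, this also holds in mean square over uniform $\omega$.

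View $N_l/\sqrt2$ as a complex $K\times n$ matrix $M_l$, and let $M_\omega=\sum_l\bar\omega_lM_l$. Then $N(\omega)^TN(\omega)$ is the sum of $M_\omega^\dagger M_\omega$ and its complex conjugate. Both are positive semidefinite, so
$$\operatorname{tr}\big(N(\omega)^TN(\omega)\big)^2\ge2\operatorname{tr}(M_\omega^\dagger M_\omega)^2 .$$
The fourth moments of a uniform unit vector give
$$\mathrm E_\omega\operatorname{tr}(M_\omega^\dagger M_\omega)^2=\frac{\operatorname{tr}\big(\sum_lM_l^\dagger M_l\big)^2+\operatorname{tr}\big(\sum_lM_lM_l^\dagger\big)^2}{L(L+1)} .$$

The real part of $\sum_lM_l^\dagger M_l$ is $L\Pi/2$, up to an error vanishing in $\|\cdot\|$. The matrix $\sum_lM_lM_l^\dagger$ has the same trace but has size only $n/2$. Dropping the imaginary part of the first matrix and applying the Cauchy–Schwarz inequality to the second, we find
$$\langle\Pi^2\rangle\ge\frac L{L+1}\Big(\tfrac12\langle\Pi^2\rangle+\langle\Pi\rangle^2\Big)-o(1).$$
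Thus $\langle\Pi\rangle^2\le R\langle\Pi^2\rangle+o(1)\le R\langle\Pi\rangle+o(1)$, and
$$\limsup\langle\Pi\rangle\le R. \tag{15}$$

### D. The power constraint

Write $X$ for $X(e_1)$. Let $Y=\sqrt aX+Z$, with fresh noise $Z$ independent of $(S,\mathcal O^{e_1})$. Posterior quantities now refer to $(\Theta,U_{t_0},Y)$, and $q=\langle\Sigma_{XX}\rangle$.

By (8), $\sqrt q\ge\|G\Sigma_{SS}^{1/2}\|-\sqrt\eta$. Using (11) and letting $\eta\to0$,
$$\liminf q\ge\sigma(1+a)\mu . \tag{16}$$

Let $B=\tau(\tau I+H_1H_1^T)^{-1}$. It is determined by $\mathcal O^{e_1}$, and it satisfies $0\preceq B\preceq I$ and $\langle B\rangle=1-\langle\Pi\rangle$.

Since $X$ is affine, (12) gives $\Sigma_{XX}\approx H_1H_1^T$. Also $B^{1/2}H_1H_1^TB^{1/2}\preceq\tau I$. So the spectral projection $\Pi'$ of $B^{1/2}\Sigma_{XX}B^{1/2}$ onto eigenvalues above $2\tau$ has $\langle\Pi'\rangle\to0$.

From (8), $\Sigma_{XX}$ is at most $2G\Sigma_{SS}G^T$ plus twice the posterior covariance of $r$. Therefore
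$$\langle B\Sigma_{XX}\rangle\le2\tau+2\Lambda^2\big(\sigma\langle\Pi'\rangle+\langle|\Sigma_{SS}-\sigma I|\rangle\big)+2\eta .$$
Letting $j\to\infty$ and then $\eta\to0$,
$$\limsup\langle B\Sigma_{XX}\rangle\le2\tau . \tag{17}$$

Let $\hat Z$ be the posterior mean of $Z$. Then $\|\hat Z\|^2=1-aq$ and $\frac1n\mathrm E\,\hat Z^TY=1$. The Jacobian of $\hat Z$ with respect to $Y$ is $I-a\Sigma_{XX}$. Because $Z$ is fresh, Gaussian integration by parts gives
$$\tfrac1n\mathrm E\,\hat Z^TBZ=\langle B\rangle-a\langle B\Sigma_{XX}\rangle .$$

For $0\le\lambda\le1$, take the test vector $w=\lambda Y+(1-\lambda)BZ$. The power constraint and $B^2\preceq B$ give
$$\|w\|^2\le\lambda^2(1+a)+(1-\lambda^2)\langle B\rangle.$$
Expanding $\|\hat Z-w\|^2\ge0$ now yields
$$aq\le(1-\lambda)^2\langle\Pi\rangle+\lambda^2a+2a\langle B\Sigma_{XX}\rangle .$$
Choose $\lambda=R/(R+a)$. By (15)–(17),
$$\sigma(1+a)\mu\le\frac R{R+a}+4\tau .$$
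Letting $\tau\to0$ and $t_0\to0$ proves (4). ∎

## V. Rayleigh Fading with Transmit Diversity

### A. A fixed number of antennas

For $L=1$ with uncoded transmission, and for $L=2$ with the Alamouti code, $X(\omega)$ is an isometric image of the source. So $D_{\rm tx}=D_{\rm rx}$ in these cases.

Suppose equality held for some $L\ge3$. The excess $D(a)-1/(1+a)$ is nonnegative, and $f_L$ is positive. So some sequence of codes, reduced as in Section II, would have $D(a)\to1/(1+a)$ for almost every $a$.

At two such points $a<a'$, concavity of $F(0,\cdot)$ and (6) give
$$\liminf\mu_j\ge\frac{\ln(1+a')-\ln(1+a)}{a'-a},$$
where $\mu_j$ is the input MMSE at SNR $a$. Letting $a'\downarrow a$ through such points gives $\liminf\mu_j\ge1/(1+a)$. This contradicts (4), because $R<1$. We have proved the following.

**Theorem 1.** *For $b=1$ and every $P>0$, $D_{\rm tx}=D_{\rm rx}$ if $L\le2$, and $D_{\rm tx}>D_{\rm rx}$ if $L\ge3$.*

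### B. A large number of antennas

Let $\varepsilon=\sqrt{(\ln L)/L}$ and fix $\theta\in(0,1)$. The Chernoff bound gives
$$\Pr\{\gamma\le1-\varepsilon\}\le e^{-L\varepsilon^2/2}=L^{-1/2}=o(\varepsilon). \tag{18}$$
By Stirling's formula, $f_L(1-x)\sim\sqrt{L/2\pi}\,e^{-Lx^2/2}$ uniformly for $0\le x\le\varepsilon$. Hence
$$\Pr\{1-\varepsilon\le\gamma\le1-\theta\varepsilon\}=L^{-\theta^2/2+o(1)}\gg\varepsilon . \tag{19}$$

For the upper bound, take $a_0=(1-\varepsilon)P$ in (3). We have $\mathrm E(1+2\gamma P)^{-1}=(1+2P)^{-1}+O(1/L)$, so with (18),
$$(1+P)D_{\rm tx}\le1+\Big(\frac P{1+P}-\frac P{1+2P}\Big)\varepsilon+o(\varepsilon). \tag{20}$$

For the lower bound, choose for each $L$ a code within $1/L$ of $D_{\rm tx}$, reduced as in Section II. By (2) and (20), the nonnegative excess $D(\gamma P)-1/(1+\gamma P)$ has mean $O(\varepsilon)$. By (19), there is therefore a gain $\gamma_1\in[1-\varepsilon,1-\theta\varepsilon]$, depending on $L$, at which the excess tends to zero. Let $a_1=\gamma_1P$, and let $\mu_L$ be the input MMSE at SNR $a_1$.

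Fix $L_0$. The first $L_0$ rows of $\sqrt{\gamma_1}X$ form a sequence of codes that satisfies the Proposition at $a=P$. Their input MMSE is $\gamma_1\mu_L$. Applying (4) and letting $L_0\to\infty$,
$$\limsup_L\mu_L\le\frac1{1+2P}.$$

By concavity, for every $a$,
$$\ln\frac1{D(a)}\le F(0,a)\le\ln(1+a_1)+\mu_L(a-a_1).$$
Jensen's inequality and $\mathrm E\gamma=1$ now give
$$\mathrm E\,D(\gamma P)\ge\frac{e^{-\mu_L(P-a_1)}}{1+a_1}\ge\frac1{1+P}\Big[1+\Big(\frac P{1+P}-\frac P{1+2P}\Big)\theta\varepsilon-o(\varepsilon)\Big].$$
Letting $\theta\to1$ matches (20).

It remains to evaluate layered coding. A single layer designed for $\gamma=1-\varepsilon$ gives
$$(1+P)D_{\rm lay}\le1+\frac{P\varepsilon}{1+P}+o(\varepsilon).$$

Conversely, write the realized distortion of any layering as $1/(1+\psi(\gamma))$. The function $\psi$ is nondecreasing, and the power constraint [2, eq. (37)] reads
$$\int_0^\infty\psi(\gamma)\gamma^{-2}\,d\gamma\le P.$$
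These two facts imply, for all $\gamma$ and $\gamma_1$,
$$\psi(\gamma)\le\gamma_1P+(\gamma-\gamma_1)^+\big(P-\psi(\gamma_1)/\gamma_1\big).$$
For nearly optimal layerings, (19) again supplies $\gamma_1\in[1-\varepsilon,1-\theta\varepsilon]$ with $\psi(\gamma_1)/\gamma_1\to P$. Then $\mathrm E\psi\le(1-\theta\varepsilon)P+o(\varepsilon)$. By Jensen's inequality the expected distortion is at least $1/(1+\mathrm E\psi)$, which matches the single layer as $\theta\to1$. Collecting these bounds gives the main result.

**Theorem 2.** *For $b=1$, fixed $P>0$ and $L\to\infty$,*
$$D_{\rm tx}=\frac1{1+P}\left[1+\Big(\frac{P^2}{(1+P)(1+2P)}+o(1)\Big)\sqrt{\frac{\ln L}L}\,\right],$$
$$D_{\rm lay}=\frac1{1+P}\left[1+\Big(\frac P{1+P}+o(1)\Big)\sqrt{\frac{\ln L}L}\,\right].$$

The ratio of the two penalties tends to $2+1/P$. Comparison with (2) shows that, at equal average received SNR, $L$ transmit antennas are asymptotically worth
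$$\frac{1+2P}{1+P}\sqrt{\frac L{\ln L}}$$
receive antennas.

A transmitter that knows $\gamma$, but not $\omega$, attains $D_{\rm rx}$ by separate source and channel coding with isotropic inputs. So $D_{\rm tx}-D_{\rm rx}$ is also the value of feeding back the power gain. That feedback is worthless for $L\le2$, while for large $L$ it removes all but a vanishing fraction of the fading penalty.

## VI. Conclusion

We compared transmit and receive diversity for a Gaussian source at one channel use per symbol, allowing all source-channel codes. Under iid Rayleigh fading the two are equivalent only up to two antennas. With many transmit antennas and fixed SNR, the fading penalty is of order $\sqrt{(\ln L)/L}$, and we determined its constant. Layered broadcast coding attains this order but not the constant, which is attained by sending a selected half of the source dimensions through an orthogonal design.

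The effect is specific to complex channels, since real orthogonal designs of rate one exist for every $L$ [11]. Our converse does not quantify the gap for a fixed $L\ge3$, and bandwidth ratios other than one are not treated.
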